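# The Price of Many Colors: Tight Parameterized Bicriteria Approximation for Doubly Constrained Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly constrained fair $k$-median problem (DF-$k$-MED) places a quota on the opened facilities of each color, and requires every cluster to contain each of $m$ disjoint client colors in a prescribed proportion. Recent work obtains a constant-factor approximation in Fixed-Parameter Tractable (FPT) time with $k$ as the only parameter. This raises the question of whether anything is lost by removing $m$ from the parameter. We answer it for algorithms that may multiply every quota by a factor $\gamma$ and have fairness violation one. In general metrics and for any number of colors, we give a randomized FPT$(k)$-time $(1+\epsilon)$-approximation with $\gamma=O(\epsilon^{-2})$. Under the Parameterized Inapproximability Hypothesis, we prove that every FPT$(k)$-time algorithm needs $\gamma=\Omega(\epsilon^{-2})$. In contrast, $\gamma=\log_2(1/\epsilon)+O(1)$ suffices in FPT$(k,m)$-time. Under this hypothesis, removing the number of colors from the parameter therefore increases the required augmentation exponentially.

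## 1 Introduction

In the metric $k$-median problem, we open $k$ facilities so that the total distance from the clients to the opened facilities is small. Its parameterized approximability is well understood. [Cohen-Addad *et al.*, 2019] obtained the ratio $1+2/e+\epsilon$ in time $g(k,\epsilon)n^{O(1)}$, called FPT$(k)$-time, and showed that it is tight under Gap-ETH. To come closer to the optimal cost, one opens more facilities, an approach that goes back to [Lin and Vitter, 1992]. For the unconstrained problem few additional facilities are needed. For $\gamma\ge2$, linear programming rounding gives the ratio $1+2e^{-\gamma}$ with $\gamma k$ facilities in expectation [Byrka and Aardal, 2010].

Fair clustering adds demographic requirements to this problem. Group fairness asks that every cluster represent the client groups proportionally [Chierichetti *et al.*, 2017]. Data summarization fairness gives each group of facilities a quota [Kleindessner *et al.*, 2019]. [Dickerson *et al.*, 2023] proposed imposing both, and DF-$k$-MED is the $k$-median version of their model.

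For group fairness, [Bercea *et al.*, 2019] and [Bera *et al.*, 2019] gave constant-factor approximations with small additive violation. The latter turn a $\rho$-approximate unconstrained solution into a fair $(\rho+2)$-approximation. This guarantee stays at 3 even if additional facilities bring $\rho$ down to 1. [Bandyapadhyay *et al.*, 2024] obtained the ratio $3+\epsilon$ in FPT$(k,m)$-time, where $m$ is the number of client colors. They also gave an approximation scheme for Euclidean spaces, and [Bhore *et al.*, 2025] gave one for metrics of bounded algorithmic scatter dimension. Both schemes have the number of colors in the parameter. For data summarization fairness, [Thejaswi *et al.*, 2022] gave a parameterized $(1+2/e+\epsilon)$-approximation.

For DF-$k$-MED, [Funk *et al.*, 2026] gave a polynomial-time 10.081-approximation with violation two. The work closest to ours is [Wu *et al.*, 2025], which presents a $(4+\epsilon)$-approximation with violation one in FPT$(k)$-time. Its message is that the number of colors need not be a parameter. Two questions remain. Can such a color-agnostic algorithm reach nearly optimal cost in general metrics with $O(k)$ facilities? And is it as powerful as an algorithm parameterized by both $k$ and $m$?

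### 1.1 Our Contributions

We answer the first question positively and, under a standard hypothesis, the second negatively. A solution is *$\gamma$-augmented* if it respects the quotas multiplied by $\gamma$ and has fairness violation one (Definition 5). Its cost is compared with $opt$, the optimal cost under the original quotas and without violation.

- We give a color-agnostic bicriteria approximation scheme for general metrics and arbitrary lower and upper proportions. Its augmentation depends only on $\epsilon$.
- We prove a matching conditional lower bound on the augmentation.
- We show that exponentially less augmentation suffices when $m$ is also a parameter.

| Fairness Constraints | Quota factor $\gamma$ | Approximation | Time | Reference |
|---|---|---|---|---|
| Group Fair | 1 | $3+\epsilon$ | FPT$(k,m)$ | [Bandyapadhyay *et al.*, 2024] |
| Doubly Fair | 1 | $4+\epsilon$ | FPT$(k)$ | [Wu *et al.*, 2025] |
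| Doubly Fair | $O(\epsilon^{-2})$ | $1+\epsilon$ | FPT$(k)$ | Theorem 1 |
| Group Fair | $\Omega(\epsilon^{-2})$ needed under PIH | $1+\epsilon$ | FPT$(k)$ | Theorem 2 |
| Doubly Fair | $\log_2(1/\epsilon)+O(1)$ | $1+\epsilon$ | FPT$(k,m)$ | Theorem 3 |

Table 1: Parameterized results in general metrics. All rows except the first allow violation one. PIH is the Parameterized Inapproximability Hypothesis.

**Theorem 1.** *For every integer $\gamma\ge1$, a randomized algorithm computes a $\gamma$-augmented solution of* DF-$k$-MED *in time $(\gamma+1)^{O(k^2)}n^{O(1)}$. With probability at least $1/2$, its cost is at most $(1+O(\gamma^{-1/2}))\,opt$.*

**Theorem 2.** *Assume PIH. For every integer $\gamma\ge1$, no* FPT$(k)$*-time algorithm always computes a $\gamma$-augmented solution of cost at most $(1+\frac1{100}\gamma^{-1/2})\,opt$. This holds even with one facility color and with all lower and upper proportions equal to $1/m$.*

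**Theorem 3.** *For every integer $\gamma\ge1$, a deterministic algorithm computes a $\gamma$-augmented solution of* DF-$k$-MED *of cost at most $(1+O(2^{-\gamma}))\,opt$ in time $g(k,m,\gamma)n^{O(1)}$, for a computable function $g$.*

All hidden constants are absolute. Theorem 2 covers randomized algorithms if PIH is assumed against them. Our upper bounds are useful for large $\gamma$, and they do not improve the known ratios at $\gamma=1$.

## 2 Preliminaries

Let $\mathcal F$ and $\mathcal C$ be the facilities and clients in a metric space with distance $d$, and let $n=|\mathcal F\cup\mathcal C|$. The notation $n^{O(1)}$ includes a polynomial in the input length. We write $x^+=\max(x,0)$. For $X\in\mathbb R_{\ge0}^{\mathcal C}$ and $B\subseteq\mathcal C$, let $X(B)=\sum_{c\in B}X_c$ and $|X|=X(\mathcal C)$.

**Definition 4** (the DF-$k$-MED problem)**.** *The facilities are partitioned into colors $\mathcal F_1,\dots,\mathcal F_t$ with integer quotas $k_1,\dots,k_t$ summing to $k$. The clients are partitioned into nonempty colors $\mathcal C_1,\dots,\mathcal C_m$ with bounds $0\le\beta_h\le\alpha_h\le1$. A vector $X\in\mathbb R_{\ge0}^{\mathcal C}$ is* fair *if $\beta_h|X|\le X(\mathcal C_h)\le\alpha_h|X|$ for all $h$. A solution opens a set $\mathcal H$ with $|\mathcal H\cap\mathcal F_\ell|\le k_\ell$ for all $\ell$, and maps the clients to $\mathcal H$ so that every cluster has a fair indicator vector. The goal is to minimize the total distance from the clients to their facilities.*

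We write $h(c)$ for the color of client $c$. We assume that the instance is feasible, which is equivalent to the all-ones vector being fair. Fix an optimal solution. Let $\mathcal O_i$ be its nonempty clusters, of which there are at most $k$, and let $f_i^*$ be their facilities.

A *fair fractional assignment* to $\mathcal H$ consists of fair vectors $X^f$, $f\in\mathcal H$, that sum to the all-ones vector. Its cost is $\sum_{f,c}X_c^fd(c,f)$. The minimum cost, denoted by $\mathrm{cost}(\mathcal H)$, is computed by linear programming.

**Definition 5** (augmented solution)**.** *A mapping from $\mathcal C$ to $\mathcal H$ has* violation one *if there is a fair fractional assignment $(X^f)$ such that each cluster size is $|X^f|$ rounded up or down, and each color count is $X^f(\mathcal C_h)$ rounded up or down. It is a* $\gamma$-augmented solution *if also $|\mathcal H\cap\mathcal F_\ell|\le\gamma k_\ell$ for all $\ell$.*

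**Theorem 6** ([Bercea *et al.*, 2019])**.** *Given a nonempty set $\mathcal H$, a mapping with violation one and cost at most $\mathrm{cost}(\mathcal H)$ can be computed in polynomial time.*

PIH [Lokshtanov *et al.*, 2020] concerns constraint satisfaction with constraints on pairs of variables (2-CSP), parameterized by the number of variables. It states that, for some constant $\epsilon_0>0$, no FPT algorithm distinguishes satisfiable instances from those in which every labeling violates an $\epsilon_0$ fraction of the constraints. It is closely tied to the inapproximability of ordinary $k$-median [Karthik *et al.*, 2024]. We use the following consequence, whose conclusion was obtained under Gap-ETH by [Dinur and Manurangsi, 2018].

**Theorem 7** ([Dabrowski *et al.*, 2026, Theorem 35])**.** *Assume PIH, and let $\zeta>0$. Among 2-CSP instances with one constraint on every pair of variables, no FPT algorithm distinguishes the satisfiable ones from those in which every labeling satisfies at most a $\zeta$ fraction of the constraints.*

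## 3 An Overview of Our Algorithms

Both algorithms first guess a set of candidates for each optimal facility, in the spirit of [Cohen-Addad *et al.*, 2019]. The candidates in one set have almost the same distances to all facilities of an unconstrained solution.

The color-agnostic algorithm then solves a linear program and samples $\gamma$ facilities from each set. The samples cover a typical client to the extent $1\pm O(\gamma^{-1/2})$. Correcting these errors fairly may require long chains of reassignments, so we analyze the dual of the assignment problem. The dual has a price for every pair of a cluster and a color, and these prices may depend on the whole sample. Our main tool, Lemma 10, removes this dependence one cluster at a time. The loss for each cluster is proportional to its own size. This is why $\gamma$ samples per cluster suffice however unequal the clusters are, which the facility quotas require.

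The lower bound shows that fluctuations of order $\gamma^{-1/2}$ cannot be avoided. With many colors, a facility may be close to just one group of identical clients in each color. Fairness forces it to take the same amount of every color, so it cannot adapt to the other opened facilities. With few colors, we can guess enough statistics of the optimal clusters to make this adaptation possible. Each further facility per cluster then halves the error.

## 4 Parameterized Algorithm for Any Number of Colors

Algorithm 1 gives the procedure behind Theorem 1.

**Algorithm 1:** A color-agnostic algorithm for DF-$k$-MED

**Input:** An instance of DF-$k$-MED and an integer $\gamma\ge1$
**Output:** A $\gamma$-augmented solution

1. Enumerate the guesses $(\mathcal N_i,R_i,S_i)_i$ of Lemma 8 with $\delta=1/\gamma$.
2. For each guess, solve the linear program (2), and discard the guess if it is infeasible.
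3. For each remaining guess, independently sample $f_{ij}\in\mathcal N_i$ from the distribution $y_i$ for all $i$ and all $j\in[\gamma]$. Let $\mathcal H$ be the set of samples.
4. Choose the set $\mathcal H$ minimizing $\mathrm{cost}(\mathcal H)$, and return it with the mapping of Theorem 6.

### 4.1 Finding Candidate Facilities

Compute a 4-approximate unconstrained $k$-median solution $\mathcal A$ [Arya *et al.*, 2004]. Let $a(c)$ be a facility of $\mathcal A$ closest to $c$, and let $r_c=d(c,a(c))$. Then $\sum_cr_c\le4\,opt$.

**Lemma 8.** *For $\delta\in(0,1]$, we can enumerate $(2/\delta)^{O(k^2)}n^{O(1)}$ guesses $(\mathcal N_i,R_i,S_i)_i$. In every guess, each $\mathcal N_i$ is a nonempty set of facilities of one color, and at most $k_\ell$ of the sets have color $\ell$. One guess, called* correct*, satisfies the following.*

1. *$f_i^*\in\mathcal N_i$ and $|\mathcal O_i|\le S_i$ for all $i$, and $\sum_iS_iR_i\le22\,opt$.*
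2. *For $f,f'\in\mathcal N_i$ and $a\in\mathcal A$, we have $d(f,f')\le2R_i$ and $|d(f,a)-d(f',a)|\le\delta R_i$.*

*Proof.* Guess the number of nonempty optimal clusters and the largest distance $D$ paid by a client. Thus $D\le opt\le nD$. For each $i$, guess the color of $f_i^*$, which is one of at most $k$ colors with positive quota. Also guess its closest facility $a_i\in\mathcal A$ and the power of two $S_i\in[|\mathcal O_i|,2|\mathcal O_i|)$.

The triangle inequality through the clients of $\mathcal O_i$ gives $\sum_i|\mathcal O_i|d(f_i^*,a_i)\le5\,opt$. If $D=0$, take $R_i=0$ and let $\mathcal N_i$ contain the facilities of the guessed color at distance zero from $a_i$.

Otherwise, guess the smallest $R_i\in\{D/n,2D/n,4D/n,\dots\}$ with $R_i\ge d(f_i^*,a_i)$. There are $O(\log n)$ choices, and $\sum_i|\mathcal O_i|R_i\le10\,opt+D\le11\,opt$. Finally, guess $\lfloor d(f_i^*,a)/(\delta R_i)\rfloor$ for each $a\in\mathcal A$. Each of these integers has at most $2/\delta+2$ possible values, since $|d(f_i^*,a)-d(a_i,a)|\le R_i$. Let $\mathcal N_i$ contain the facilities within distance $R_i$ of $a_i$ that have the guessed color and the guessed integers.

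Both properties follow. We discard guesses that have an empty set or exceed a quota. The bound on the number of guesses uses $(\log n)^{O(k)}\le k^{O(k)}n^{O(1)}$. □

From now on, we consider the correct guess. Passing through $a(c)$ gives, for every client $c$ and all $f,f'\in\mathcal N_i$,

$$d(c,f')\le d(c,f)+\min(2r_c+\delta R_i,\;2R_i).\tag{1}$$

Our linear program has variables $y_{if}\ge0$ and $x_{if}\in\mathbb R_{\ge0}^{\mathcal C}$ for $f\in\mathcal N_i$. It minimizes $\sum_{i,f,c}x_{ifc}d(c,f)$ subject to

$$\sum_fy_{if}=1,\quad\sum_{i,f}x_{ifc}=1,\quad x_{ifc}\le y_{if},\quad|x_{if}|\le S_iy_{if},\quad x_{if}\text{ is fair}.\tag{2}$$

The optimal clustering is feasible for (2), so the value is at most $opt$. For $y_{if}>0$, define the *profile* $X^{if}=x_{if}/y_{if}$. It is a fair vector in $[0,1]^{\mathcal C}$ with $|X^{if}|\le S_i$. Moreover, $\sum_i\mathbb E_{f\sim y_i}X_c^{if}=1$ for every client $c$.

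### 4.2 The Dual of the Assignment Problem

The fair vectors form a polyhedral cone. By linear programming duality, there is a vector $v\in\mathbb R^{\mathcal C}$ with $\sum_cv_c=\mathrm{cost}(\mathcal H)$ and

$$\sum_cX_c\,(v_c-d(c,f))\le0\qquad\text{for all }f\in\mathcal H\text{ and all fair }X.\tag{3}$$

The entries of $v$ can be very large. We therefore replace the left side of (3) by a bounded function. The following definitions apply to every $v\in\mathbb R^{\mathcal C}$.

Let $\kappa_h=\alpha_h-\beta_h$ and $q=1-\sum_h\beta_h$. Feasibility gives $0\le q\le\sum_h\kappa_h$. For $z\in\mathbb R^m$, define

$$\lambda(z)=\min\Big\{\lambda\ge\min_hz_h:\sum_{h:z_h>\lambda}\kappa_h\le q\Big\},$$

$$\Psi(z)=\sum_h\beta_hz_h+q\lambda(z)+\sum_h\kappa_h(z_h-\lambda(z))^+.$$

The function $\lambda$ is monotone in $z$, and it commutes with adding a constant to all coordinates. Its definition also gives $\sum_{h:z_h\ge\lambda(z)}\kappa_h\ge q$. Hence there is a probability vector $p$ with $\beta\le p\le\alpha$ that equals $\alpha_h$ where $z_h>\lambda(z)$ and equals $\beta_h$ where $z_h<\lambda(z)$. This vector satisfies $\langle p,z\rangle=\Psi(z)$.

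Let $\varphi_h(f)=\max_{c\in\mathcal C_h}(v_c-d(c,f))$. Take $z=\varphi(f)$ and put mass $p_h$ on a maximizing client of each color. This is a fair vector, so (3) implies

$$\Psi(\varphi(f))\le0\qquad\text{for all }f\in\mathcal H.\tag{4}$$

For each cluster $i$, let

$$u_{ih}=\min_{f\in\mathcal N_i}\varphi_h(f),\qquad\lambda_i=\lambda(u_i),\qquad B_i=\{h:u_{ih}>\lambda_i\}.$$

Thus $\sum_{h\in B_i}\kappa_h\le1$. Write $\hat u_{ih}=\max(u_{ih},\lambda_i)=\lambda_i+z_{ih}+o_{ih}$, where

$$z_{ih}=\min\big((u_{ih}-\lambda_i)^+,2R_i\big),\qquad o_{ih}=(u_{ih}-\lambda_i-2R_i)^+.$$

Let $b_i=\sum_h\beta_hu_{ih}+q\lambda_i+\sum_h\kappa_ho_{ih}$, and let $\tilde b_i$ be the point of $[-4R_i,0]$ closest to $b_i$.

Now fix $f\in\mathcal N_i$ with profile $X=X^{if}$, and put $e_c=v_c-d(c,f)-\delta R_i$. By (1),

$$e_c-u_{i,h(c)}\le2\min(r_c,R_i).\tag{5}$$

Split $X=X'+X''$ by scaling within each color so that $X'(\mathcal C_h)=\beta_h|X|$. Then $X''\ge0$, $X''(\mathcal C_h)\le\kappa_h|X|$, and $|X''|=q|X|$. This split does not depend on $v$. Define

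$$\Gamma_i(f)=\sum_cX_c'(e_c-u_{i,h(c)})^++\sum_cX_c''\big[(e_c-\hat u_{i,h(c)})^++z_{i,h(c)}\big],$$

$$G_i^v(f)=\tilde b_i|X|+\Gamma_i(f).$$

By (5), we have $0\le\Gamma_i(f)\le4R_i|X|$.

**Lemma 9.** *Suppose that $v$ satisfies (3) and that $\mathcal H$ meets every $\mathcal N_i$. For every $f$ with $y_{if}>0$, we have $\sum_cX_c^{if}e_c\le G_i^v(f)$. If moreover $f\in\mathcal H$, then $G_i^v(f)\le0$.*

*Proof.* For any $f\in\mathcal N_i$, let $\lambda'=\lambda(\varphi(f))$ and $g_h=(\varphi_h(f)-\lambda')^+$. Since $u_{ih}\le\varphi_h(f)\le u_{ih}+2R_i$, we have $\lambda_i\le\lambda'\le\lambda_i+2R_i$, and hence $o_{ih}\le g_h$. Comparing term by term gives $b_i\le\Psi(\varphi(f))$. Taking $f\in\mathcal H\cap\mathcal N_i$ and using (4), we get $b_i\le0$. Thus $\tilde b_i=\max(b_i,-4R_i)$.

For the first claim, apply $e_c\le u+(e_c-u)^+$ with $u=u_{i,h(c)}$ on $X'$ and with $u=\hat u_{i,h(c)}$ on $X''$. The bounds on the color counts of $X'$ and $X''$ give $\sum_cX_ce_c\le b_i|X|+\Gamma_i(f)\le G_i^v(f)$.

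The second claim is immediate if $\tilde b_i=-4R_i$, so let $\tilde b_i=b_i$. For $c\in\mathcal C_h$ we have $e_c\le\varphi_h(f)$. Therefore

$$u_{ih}+(e_c-u_{ih})^+\le\varphi_h(f),$$

$$\lambda_i+z_{ih}+(e_c-\hat u_{ih})^+=\max(e_c,\hat u_{ih})-o_{ih}\le\lambda'+(g_h-o_{ih}).$$

Sum the first inequality with weights $X'$ and the second with weights $X''$, and add $|X|\sum_h\kappa_ho_{ih}$ to both sides. Since $g_h-o_{ih}\ge0$ and $X''(\mathcal C_h)\le\kappa_h|X|$, we obtain $G_i^v(f)\le|X|\Psi(\varphi(f))\le0$. □

Define the sampling error

$$Z=\sup_{v\in\mathbb R^{\mathcal C}}\Big|\sum_i\Big(\mathbb E_{f\sim y_i}G_i^v(f)-\frac1\gamma\sum_jG_i^v(f_{ij})\Big)\Big|.$$

The dual vector satisfies $\mathrm{cost}(\mathcal H)=\sum_i\mathbb E_{f\sim y_i}\sum_cX_c^{if}v_c$. Hence Lemma 9 gives

$$\mathrm{cost}(\mathcal H)\le opt+\delta\sum_iS_iR_i+Z\le(1+22\delta)\,opt+Z.\tag{6}$$

### 4.3 Bounding the Sampling Error

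Let $s_{ij}$, $j\in[\gamma]$, be independent uniform signs. The next lemma bounds how much a maximizer gains by adapting the cluster variables to these signs.

**Lemma 10.** *Partition the clients into blocks with weights $\pi_h\ge0$, and let $h(c)$ denote the block of $c$. Let $M_{ij}\in\mathbb R^{\mathcal C}$ be fixed vectors with $\|M_{ij}\|_1\le S_i$, whose restrictions $M_{ij}^h$ to the blocks satisfy $\|M_{ij}^h\|_1\le\pi_hS_i$. Then*

$$\mathbb E\max_{\xi,\zeta}\Big|\sum_{i,j,c}s_{ij}\,\xi_{i,h(c)}\,\zeta_c\,M_{ijc}\Big|\le\sum_c\Big(\sum_{i,j}M_{ijc}^2\Big)^{1/2}+\sqrt{2\gamma}\sum_iS_i,$$

*where the maximum is over $|\xi_{ih}|\le1$ and $|\zeta_c|\le1$ with $\sum_h\pi_h|\xi_{ih}|\le1$ for every $i$.*

*Proof.* The absolute value can be dropped, since $\zeta$ may be negated. Let $\tau=\sqrt{\gamma/2}$. Add the nonnegative quantity $\sum_i\tau S_i(1-\sum_h\pi_h|\xi_{ih}|)$ and drop the last constraint. The maximum is then at most $\tau\sum_iS_i+\sum_hV_h$, where

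$$V_h=\max_{\xi,\zeta}\sum_i\big(\xi_{ih}\langle W_i,\zeta\rangle-p_i|\xi_{ih}|\big),\qquad W_i=\sum_js_{ij}M_{ij}^h,\quad p_i=\tau\pi_hS_i.$$

Blocks with $\pi_h=0$ contribute nothing. Fix any other block. We process the indices $i$ one at a time. At each step we set $\xi_{ih}=1$, delete its penalty, and bound the decrease in the expected maximum.

Condition on the signs of all indices other than $i$. Let $F(W)$ be the maximum, over $\zeta$ and the other variables that are still free, of $\langle W,\zeta\rangle$ plus the current terms of the other indices. The function $F$ is convex and 1-Lipschitz in the $\ell_1$ norm.

After the step, the conditional expected maximum is $\mu=\mathbb EF(W_i)$. Before the step, convexity on $[-1,0]$ and on $[0,1]$ shows that the maximum equals

$$\max\{F(0),\;F(W_i)-p_i,\;F(-W_i)-p_i\}.$$

Jensen's inequality gives $F(0)\le\mu$, and $-W_i$ has the same distribution as $W_i$. The Efron–Stein inequality [Boucheron *et al.*, 2013] gives

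$$\mathrm{Var}\,F(W_i)\le\sum_j\|M_{ij}^h\|_1^2\le\pi_hS_i\sum_j\|M_{ij}^h\|_1.$$

Since $(x-p)^+\le x^2/(4p)$, the conditional expected maximum before the step is at most

$$\mu+2\,\mathbb E\,(F(W_i)-\mu-p_i)^+\le\mu+\frac1{2\tau}\sum_j\|M_{ij}^h\|_1.$$

After all steps, the maximum is $\sum_c|\sum_{i,j}s_{ij}M_{ijc}|$, summed over the clients of the block. Its expectation is at most $\sum_c(\sum_{i,j}M_{ijc}^2)^{1/2}$. Over all blocks, the other terms total at most $(\tau+\gamma/(2\tau))\sum_iS_i=\sqrt{2\gamma}\sum_iS_i$. □

**Lemma 11.** $\mathbb EZ=O(\gamma^{-1/2})\,opt$.

*Proof.* By symmetrization [Boucheron *et al.*, 2013],

$$\mathbb EZ\le\frac2\gamma\,\mathbb E\sup_v\Big|\sum_{i,j}s_{ij}G_i^v(f_{ij})\Big|.$$

Let $X^{ij}$ be the profile of $f_{ij}$. We show that each part of $G_i^v$ contributes $O(\sqrt\gamma)\,opt$ to the last expectation.

*The terms $\tilde b_i|X|$.* They contribute at most $\sum_i4R_i\,\mathbb E\big|\sum_js_{ij}|X^{ij}|\big|\le4\sqrt\gamma\sum_iR_iS_i$.

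*The terms with $z_{ih}$.* Let $t_{ijh}=(X^{ij})''(\mathcal C_h)\le\kappa_hS_i$. Since $z_{ih}=0$ outside $B_i$, we have $\sum_h\kappa_hz_{ih}^2\le4R_i^2$. By the Cauchy–Schwarz and Jensen inequalities, cluster $i$ contributes at most

$$2R_i\,\mathbb E\Big(\sum_j\sum_{h:\kappa_h>0}t_{ijh}^2/\kappa_h\Big)^{1/2}\le2\sqrt\gamma\,R_iS_i.$$

*The positive parts.* By (5), pairs $(i,c)$ with $\min(r_c,R_i)=0$ contribute nothing. For the other pairs, let $w_{ic}$ be $2\min(r_c,R_i)$ rounded up to an integer power of two. The tent function $T_w(x)=(w-|x-w|)^+$ agrees with $x^+$ for $x\le w$. With $T=T_{w_{ic}}$ and $h=h(c)$, inequality (5) gives

$$(e_c-u_{ih})^+=T(e_c-u_{ih}),$$

$$(e_c-\hat u_{ih})^+=T(e_c-\lambda_i)+\mathbf 1[h\in B_i]\,T(e_c-u_{ih})-\mathbf 1[h\in B_i]\,T(e_c-\lambda_i).$$

It therefore suffices to bound four sums of the form

$$\sum_{i,j,c}s_{ij}\,Y_c^{ij}\,\iota_{ih}\,T_{w_{ic}}\big(v_c-\theta_{ih}-d(c,f_{ij})-\delta R_i\big),$$

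where $h$ is the block of $c$ and the data are as follows.

| $Y$ | Blocks | $\pi_h$ | $\iota_{ih}$ | $\theta_{ih}$ |
|---|---|---|---|---|
| $X'$ | colors | $\beta_h$ | 1 | $u_{ih}$ |
| $X''$ | one block | 1 | 1 | $\lambda_i$ |
| $X''$ | colors | $\kappa_h$ | $\mathbf 1[h\in B_i]$ | $u_{ih}$ |
| $X''$ | colors | $\kappa_h$ | $\mathbf 1[h\in B_i]$ | $\lambda_i$ |

In each case, $\sum_h\pi_h\iota_{ih}\le1$, and $Y^{ij}$ has mass at most $\pi_hS_i$ on block $h$.

Fix one sum and restrict it to the pairs with $w_{ic}=w$. We separate the variables by the Fourier representation used for random features [Rahimi and Recht, 2007]:

$$T_w(x)=w\,\mathbb E_\omega\cos\big(\omega(x-w)/w\big),$$

where $\omega$ has the probability density $(1-\cos\omega)/(\pi\omega^2)$. For fixed $\omega$, the cosine expands into four signed products of three sines or cosines. Their arguments are

$$\omega v_c/w,\qquad\omega\theta_{ih}/w,\qquad\omega(d(c,f_{ij})+\delta R_i+w)/w.$$

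Take the first factor as $\zeta_c$, and the second factor times $\iota_{ih}$ as $\xi_{ih}$. Take the third factor times $Y_c^{ij}\mathbf 1[w_{ic}=w]$ as $M_{ijc}$. The vectors $M_{ij}$ do not depend on $v$, so Lemma 10 applies once the samples are fixed.

Only clients with $r_c>w/4$ and clusters with $R_i>w/4$ occur. Also $\mathbb E\sum_{i,j}M_{ijc}^2\le\mathbb E\sum_{i,j}X_c^{ij}=\gamma$. Hence the restricted sum contributes at most

$$4w\sqrt\gamma\Big(|\{c:r_c>w/4\}|+\sqrt2\sum_{i:R_i>w/4}S_i\Big).$$

Summing the geometric series over $w$ gives at most $32\sqrt\gamma\,(\sum_cr_c+\sqrt2\sum_iS_iR_i)=O(\sqrt\gamma)\,opt$. □

### 4.4 The Analysis of Running Time

Every guess yields a set with at most $\gamma k_\ell$ facilities of color $\ell$. Each guess takes time polynomial in $n$ and $\gamma$, so Lemma 8 gives the total time $(\gamma+1)^{O(k^2)}n^{O(1)}$. For the correct guess, Markov's inequality gives $Z\le2\,\mathbb EZ$ with probability at least $1/2$. Inequality (6), Lemma 11 and Theorem 6 now prove Theorem 1.

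## 5 Parameterized Algorithm for Few Colors

We prove Theorem 3 by repeating a greedy pass over finer and finer partitions of the clients. The analysis uses an energy increment, as in the weak regularity lemma of [Frieze and Kannan, 1999].

Let $\epsilon=2^{-\gamma}$ and $\eta=\epsilon/(5k\gamma)$. Enumerate the guesses of Lemma 8 with $\delta=\epsilon$, and consider the correct one. Call a client *relevant* if $r_c>0$ and $\epsilon R_i\le r_c\le R_i/\epsilon$ for some $i$. Every other client satisfies $\min(r_c,R_i)\le\epsilon(r_c+R_i)$ for all $i$. For these other clients, (1) gives

$$d(c,f)\le d(c,f_i^*)+2\epsilon r_c+3\epsilon R_i\qquad\text{for all }f\in\mathcal N_i.\tag{7}$$

If no client is relevant, any choice of one facility from each $\mathcal N_i$ therefore suffices.

For a relevant client, let $\mu_c$ be $r_c$ rounded up to a power of two. Define $\mathrm{val}(c,f)\in[0,1]$ by

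$$d(c,f)=\mu_c+d(a(c),f)-2\mu_c\,\mathrm{val}(c,f).\tag{8}$$

Let $W=\sum_c\mu_c\le8\,opt$. In this section, $\mathbb E$ refers to a relevant client drawn with probability $\mu_c/W$. Partition the relevant clients by the triple $(h(c),a(c),\mu_c)$. This partition $\Pi_0$ has $O(mk^2\gamma)$ parts. Let $\chi_i$ be the indicator of $\mathcal O_i$, and let $\psi_i=\chi_i\cdot\mathrm{val}(\cdot,f_i^*)$.

**Algorithm 2:** One pass on a partition $\Pi$

1. For every $i$, guess the function $x_i$ obtained by rounding $\mathbb E[\chi_i\mid\Pi]$ down to multiples of $\eta$. Only guesses with $\sum_ix_i\le1$ are tried. Set $\rho\equiv1$.
2. For $j=1,\dots,\gamma$, and for each $i$ in turn:
   - Set $g_{ij}=2^{-j}\rho/\mathbb E[\rho\mid\Pi]$.
   - Choose $f_{ij}\in\mathcal N_i$ and a function $U_{ij}$ maximizing $\mathbb E[U_{ij}\,\mathrm{val}(\cdot,f_{ij})]$, subject to $0\le U_{ij}\le\rho$ and $\mathbb E[U_{ij}\mid\Pi]\le2^{-j}x_i$.
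   - Replace $\rho$ by $\rho-U_{ij}$.
3. Record $\mathcal H=\{f_{ij}\}$. Let $\Pi'$ be the refinement of $\Pi$ by all the values $\lfloor g_{ij}/\eta\rfloor$.

The maximization takes one linear program per facility. Throughout round $j$ we have $\mathbb E[\rho\mid\Pi]\ge2^{-j}$. Consequently $0\le g_{ij}\le\rho$ and $\mathbb E[g_{ij}\mid\Pi]=2^{-j}$.

We run $\lceil2/\eta^2\rceil$ passes, starting from $\Pi_0$ and giving each refined partition to the next pass. We return the best recorded set over all branches, with the mapping of Theorem 6. The numbers of parts and branches are bounded by a computable function of $k$, $m$ and $\gamma$. Thus Theorem 3 follows from the next lemma.

**Lemma 12.** *Some recorded set satisfies $\mathrm{cost}(\mathcal H)\le(1+O(\epsilon))\,opt$.*

*Proof.* Follow the branch on which all guesses are correct. The energy

$$\sum_i\big(\|\mathbb E[\chi_i\mid\Pi]\|_2^2+\|\mathbb E[\psi_i\mid\Pi]\|_2^2\big)$$

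lies in $[0,2]$ and does not decrease under refinement. Fix a pass in which it grows by at most $\eta^2$. By orthogonality, $\|\mathbb E[w\mid\Pi']-\mathbb E[w\mid\Pi]\|_2\le\eta$ for each $w\in\{\chi_i,\psi_i\}$. Each $g_{ij}$ is within $\eta$ of a $\Pi'$-measurable function with values in $[0,1]$. Therefore

$$\big\|\mathbb E[g_{ij}w\mid\Pi]-2^{-j}\mathbb E[w\mid\Pi]\big\|_1=\big\|\mathbb E\big[g_{ij}(w-\mathbb E[w\mid\Pi])\mid\Pi\big]\big\|_1\le2\eta.$$

At step $(i,j)$, one available choice is $f_i^*$ with the function $g_{ij}\chi_i$, scaled down on each part where it exceeds the bound $2^{-j}x_i$. The case $w=\chi_i$ shows that scaling removes expected mass at most $3\eta$. The case $w=\psi_i$ then shows that this choice has value at least $2^{-j}\mathbb E\psi_i-5\eta$. Since $\sum_i\mathbb E\psi_i\le1$, we get

$$\sum_{i,j}\mathbb E[U_{ij}\,\mathrm{val}(\cdot,f_{ij})]\ge\sum_i\mathbb E\psi_i-2\epsilon.\tag{9}$$

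We now complete the partial assignment $(U_{ij})$. Let $\theta_j=2^{-j}$ for $j<\gamma$ and $\theta_\gamma=2^{1-\gamma}$, so that $\sum_j\theta_j=1$. The weight $\mu_c$ is constant on each part $P\in\Pi_0$, so $U_{ij}(P)\le\theta_j|\mathcal O_i\cap P|$. These upper bounds sum to $|P|$. We can therefore distribute the unassigned mass of $P$ so that all of them become equalities. Each client of $\mathcal O_i$ that is not relevant is split among the facilities $f_{ij}$ in the proportions $\theta_j$.

The vector assigned to $(i,j)$ now has exactly $\theta_j$ times the color counts of $\mathcal O_i$, so it is fair. In (8), the terms $\mu_c+d(a(c),f)$ depend on $c$ only through its part. By Lemma 8, their total exceeds the corresponding optimal total by at most $\epsilon\sum_iS_iR_i$. The added mass has nonnegative value, so by (9) the last terms of (8) lose at most $4\epsilon W$. Inequality (7) covers the remaining clients. The total loss is $O(\epsilon)\,opt$. □

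## 6 A Matching Lower Bound

Our reduction uses a variant of the partition systems of [Feige, 1998]. The rate $\gamma^{-1/2}$ has the same probabilistic origin as the bound for maximum multi-coverage in [Barman *et al.*, 2022].

### 6.1 The Reduction

Fix $\gamma$, and let $\zeta=1/(4000\gamma^2)$. A *grid instance* has rows and columns indexed by $\mathbb Z_K$, an alphabet $\Sigma$, and a relation $Q_{ab}\subseteq\Sigma^2$ for each cell $(a,b)$. We call the rows and columns *lines*. A labeling gives each line a symbol, and it satisfies a cell if the labels of its row and column form a pair in the relation.

Under PIH, no FPT$(K)$ algorithm distinguishes satisfiable grids from those in which every labeling satisfies at most $\zeta K^2$ cells. To see this, apply Theorem 7 with soundness $\zeta/8$. Put the constraint of variables $a\ne b$ in cell $(a,b)$, and put equality on the diagonal. Suppose a labeling satisfies a fraction $\rho$ of the cells. Giving each variable its row or column label at random satisfies at least a $(\rho-1/K)/4$ fraction of the constraints in expectation. Hence $\rho\le\zeta$ in the unsatisfiable case when $K\ge2/\zeta$. Smaller instances are solved by enumeration.

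Let $k=K^2$, $\eta=1/(1000\gamma)$ and $M=1000\gamma^2$. We need a family $\mathcal G$ of maps $\Sigma\to\mathbb Z_K$ such that, on any $\gamma k$ symbols, the values of a random member are within total variation distance $\eta$ of independent uniform values. The almost independent bits of [Alon *et al.*, 1992] give such a family in FPT time, by reducing a sufficiently long block of bits modulo $K$ for each symbol. The clustering instance is as follows.

- There is a facility $(a,b,\sigma,\sigma')$ for each $(\sigma,\sigma')\in Q_{ab}$. It lies in cell $(a,b)$, and gives the label $\sigma$ to its row and $\sigma'$ to its column. All facilities have one color, with quota $k$.
- The client colors are $(\mathrm{row},g)$ and $(\mathrm{col},g)$ for $g\in\mathcal G$, and $\alpha_h=\beta_h=1/m$. Each color has one *site* for every element of $\mathbb Z_K^2$, and each site holds $M$ clients.
- Facility $(a,b,\sigma,\sigma')$ is *adjacent* to site $(a,b+g(\sigma))$ of color $(\mathrm{row},g)$ and to site $(b,a+g(\sigma'))$ of color $(\mathrm{col},g)$.
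- A facility is at distance 1 from the clients of adjacent sites and at distance 3 from the other clients. All remaining distances between distinct points are 2.

These distances form a metric. If the grid is satisfiable, open the $k$ facilities of a satisfying labeling. Each site is adjacent to exactly one of them, and each of them is adjacent to one site of every color. Hence $opt=|\mathcal C|$. Theorem 2 now follows from the next lemma.

### 6.2 The Analysis of Soundness

**Lemma 13.** *If every labeling satisfies at most $\zeta K^2$ cells, then every $\gamma$-augmented solution costs more than $(1+\frac1{100}\gamma^{-1/2})|\mathcal C|$.*

*Proof.* Let $\mathcal H$ be the opened set. The fractional assignment of Definition 5 gives each $f\in\mathcal H$ the same amount of every color. Write this amount as $Mw_f$, so that $\sum_fw_f=k$. The *load* $L$ of a site is the total weight $w_f$ of its adjacent opened facilities.

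In each color, at most $M\sum_{\text{sites}}\min(1,L)+\gamma k$ clients are served at distance 1. Let $\Delta$ be the average of $(1-L)^+$ over all sites when $g$ is a uniformly random map instead of a member of $\mathcal G$. A load depends on $g$ at no more than $\gamma k$ symbols. Hence the cost is at least

$$|\mathcal C|\,(1+2\Delta-2\eta-2\gamma/M).\tag{10}$$

We show that $\Delta\ge1/(104\sqrt\gamma)$, and we may assume $\Delta\le1/15$.

Each site belongs to the line named by its first coordinate. The load of a site of line $\ell$ is distributed as $L_\ell=\sum_\sigma\xi_\sigma$, where the $\xi_\sigma$ are independent. Here $\xi_\sigma$ is the total weight, in a uniformly random cell of $\ell$, of the facilities that give $\ell$ the label $\sigma$. The average of $\mathbb EL_\ell$ over the $2K$ lines is 1. Therefore

$$\Delta=\frac1{2K}\sum_\ell\mathbb E(L_\ell-1)^+=\frac1{4K}\sum_\ell\mathbb E|L_\ell-1|.\tag{11}$$

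Call a line *crowded* if it contains more than $10\gamma K$ opened facilities. There are at most $K/5$ crowded lines. The weight in line $\ell$ is $K\,\mathbb EL_\ell$, so by (11) the crowded lines contain total weight at most $k/5+2k\Delta$.

Call a label *popular* for a line if opened facilities in more than $K/2$ of its cells give it this label. An uncrowded line has at most $20\gamma$ popular labels. Let $\mathcal H_0$ contain the opened facilities whose two lines are uncrowded and whose two labels are popular. Give each uncrowded line a uniformly random popular label, if it has one. Each member of $\mathcal H_0$ agrees with this labeling with probability at least $(20\gamma)^{-2}$. The agreeing facilities lie in distinct satisfied cells, so $|\mathcal H_0|\le(20\gamma)^2\zeta k=k/10$.

In every color, the total overload $\sum_{\text{sites}}(L-1)^+$ is at least $\sum_f(w_f-1)^+$. Hence $\mathcal H_0$ has weight at most $k/10+k\Delta$. It follows that weight at least $(7/10-3\Delta)k\ge k/2$ lies on facilities that give an unpopular label to an uncrowded line. Writing $u_\ell=\sum_{\sigma\text{ unpopular}}\mathbb E\xi_\sigma$, we obtain

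$$\sum_{\ell\text{ uncrowded}}u_\ell\ge K/2.\tag{12}$$

Fix an uncrowded line. Let $D_\sigma=\xi_\sigma-\xi_\sigma'$, where the $\xi'_\sigma$ are independent copies. Let $N$ be the number of nonzero $D_\sigma$, so that $\mathbb EN\le20\gamma$. The $D_\sigma$ are independent and symmetric. Khintchine's inequality with constant $1/\sqrt2$ [Szarek, 1976] and the Cauchy–Schwarz inequality give

$$2\,\mathbb E|L_\ell-1|\ge\mathbb E\Big|\sum_\sigma D_\sigma\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_\sigma D_\sigma^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_\sigma\mathbb E\frac{|D_\sigma|}{\sqrt{1+N_\sigma}},$$

where $N_\sigma$ counts the nonzero terms other than $D_\sigma$. This count is independent of $D_\sigma$, and Jensen's inequality gives $\mathbb E(1+N_\sigma)^{-1/2}\ge(21\gamma)^{-1/2}$. For an unpopular label,

$$\mathbb E|D_\sigma|\ge2\Pr[\xi_\sigma=0]\,\mathbb E\xi_\sigma\ge\mathbb E\xi_\sigma.$$

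Thus $\mathbb E|L_\ell-1|\ge u_\ell/(13\sqrt\gamma)$. By (11) and (12), we get $\Delta\ge1/(104\sqrt\gamma)$. Substituting this into (10) proves the lemma, since $2/104-4/1000>1/100$. □

## 7 Conclusions

We studied DF-$k$-MED with disjoint colors, violation one, and quotas multiplied by $\gamma$. Assuming PIH against randomized algorithms, the best ratio achievable in FPT$(k)$-time is $1+\Theta(\gamma^{-1/2})$. The ratio $1+O(2^{-\gamma})$ is achievable in FPT$(k,m)$-time. A color-agnostic algorithm can therefore reach nearly optimal cost in any metric, but it needs exponentially more augmentation. We have not determined the best ratio without augmentation, or whether the guarantee of Theorem 1 is attainable in polynomial time.
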